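# Histogram Regression on Arbitrary Convex Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study histogram regression estimates whose partitions may depend in any way on the training set, responses included. If the cells are convex and the covariates have a density, no restriction on the combinatorial complexity of the partitions is needed. The estimate is consistent whenever its approximation error vanishes and the number of observations in a typical cell tends to infinity, however slowly. In general both conditions are necessary.

For densities bounded above and below on a cube, we give a finite-sample bound that holds for all convex partitions at once. If each cell has at most $q$ facets and at least $m$ observations, the estimation error is $O(q/m)$, with no logarithmic factor and no sample splitting. We find the order of the worst-case error over $k$ disjoint convex cells in every dimension except three, and show that the metric entropy of their unions is linear in $k$. The underlying uniform law of large numbers fails for cells bounded by a fixed number of quadrics, although these form a Vapnik–Chervonenkis class.

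*AMS subject classifications:* Primary 62G08; Secondary 60F15, 52C17.

*Key words and phrases.* Regression estimation, data-dependent partitions, convex sets, metric entropy, graph containers.

## 1 Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)$, where $X\in\mathbb R^d$ has distribution $P$ and $|Y|\le K$. The function $r(x)=E(Y\mid X=x)$ is to be estimated from the first $n$ pairs. For a Borel set $A$, let $N(A)=n\hat P_n(A)$ be the number of $X_1,\dots,X_n$ that fall in $A$, and put
$$\hat r_A=\frac1{N(A)}\sum_{i\le n:\,X_i\in A}Y_i,\qquad r_A=E(Y\mid X\in A),$$
each taken to be zero when undefined.

A partitioning rule $\psi_n$ produces a countable Borel partition of $\mathbb R^d$ from the training set. We denote the partition by $\psi_n$ as well, and write $\psi_n[x]$ for the cell of $x$. The histogram estimate is $\hat r_n(x)=\hat r_{\psi_n[x]}$, and its population counterpart is $\bar r_n(x)=r_{\psi_n[x]}$. By orthogonality,
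$$\int|\hat r_n-r|^2dP=V_n(\psi_n)+\int|\bar r_n-r|^2dP,\qquad V_n(\pi)=\sum_{A\in\pi}P(A)(\hat r_A-r_A)^2. \tag{1}$$
The two terms are the estimation error and the approximation error.

When a cell is chosen without reference to the responses, an average of $m$ of them has variance of order $1/m$. A rule that sees the responses can search for cells on which the averages are misleading. The standard theory controls this search by confining the rule to a combinatorially small family, usually at a cost of order $\log n$ observations per cell. We show that if $X$ has a density and the cells are convex, the fact that they are disjoint already controls the search.

### 1.1 Discussion of Related Work

For partitions that ignore the responses, weak consistency follows if the cell of a typical point shrinks and contains a growing number of observations; see Stone (1977) and Devroye, Györfi and Lugosi (1996, Theorem 6.1). Breiman, Friedman, Olshen and Stone (1984) allowed dependence on the responses. They required cells from a fixed Vapnik–Chervonenkis (VC) class, each containing $\alpha_n\log n$ observations with $\alpha_n\to\infty$. Our starting point is the following more general result of Nobel (1996). Lugosi and Nobel (1996) gave analogues for density estimation and classification.

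**Theorem A (Nobel).** *Let $\Pi_n$ be the range of $\psi_n$, and let $\Delta_n^*(\Pi_n)$ be the largest number of distinct partitions that its members induce on a set of $n$ points. Suppose that*

(a) *for each compact set $F$, the largest number of cells of a member of $\Pi_n$ that meet $F$ is $o(n)$;*

(b) $\log\Delta_n^*(\Pi_n)=o(n)$;

(c) *for all $\gamma,\delta\in(0,1)$, with probability one,*
$$\inf_{S:\,P(S)\ge1-\delta}P\{x:\operatorname{diam}(\psi_n[x]\cap S)>\gamma\}\to0.$$

*Then $\int|\hat r_n-r|^2dP\to0$ with probability one.*

Nobel verified (b) for hyperplane trees with $k_n\log n=o(n)$, and for nearest-neighbor partitions with $k_n^2\log n=o(n)$, where $k_n$ is the number of cells. Later bounds that are uniform over the choice of cells include those of Wager and Walther (2015) for balanced axis-parallel trees, and of Bettinger, Portier and Saumard (2026) for VC classes. These are supremum-norm bounds, and they tend to zero only if the cell counts outgrow $\log n$. Another approach is to choose the partition and form the averages from separate samples, as in Bladt and Lemvig (2026).

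In special cases a careful count removes the logarithm. Intervals are one example. In the plane, Ge, Shu and Xu (2026, Lemma 3.1) showed that $n$ points have at most $(Cn/k)^{6k}$ partitions into $k$ parts with disjoint convex hulls. Thus (b) holds for planar convex partitions with $o(n)$ cells. No distribution-free count can do this in all dimensions; see Section 7.

For a single convex set, uniform convergence under a density is due to Ranga Rao (1962), and the order of the entropy to Bronshtein (1976); see also Dudley (1999). Applying these results to $k$ cells separately costs an additional term of order $k\log k$, spent on their positions and shapes. We remove this term with the method of Kleitman and Winston (1982) for counting independent sets in graphs. Samotij (2015) surveys the method, and Dong, Mani and Zhao (2023) use it to count packings of Hamming balls. The geometric input needed here is Lemma 2. The volume-dependent penalty in (2) below resembles those of Dümbgen and Spokoiny (2001).

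### 1.2 Statement of Main Results

A partition is *convex* if all of its cells are convex. Examples include trees with axis-parallel or oblique splits, nearest-neighbor partitions, triangulations, and the activation regions of a ReLU network. Consider the conditions

(i) $P\{x:N(\psi_n[x])\le M\}\to0$ for every $M<\infty$;

(ii) $\int|\bar r_n-r|^2dP\to0$.

**Theorem 1.** *Suppose that $P$ has a density. On a single event of probability one, the following hold for every sequence of convex partitions $\psi_n$.*

1. *If* (i) *and* (ii) *hold, then $\int|\hat r_n-r|^2dP\to0$.*
2. *If $\int|\hat r_n-r|^2dP\to0$, then* (ii) *holds. If in addition $Y$ takes finitely many values and $r(X)$ has no atoms, then* (i) *holds.*

*Moreover, for rules with convex cells, Theorem A remains true when condition* (b) *is deleted.*

Our second result is quantitative. Let $\lambda$ be Lebesgue measure and $Q=[0,1]^d$. A *packing* is a finite collection of pairwise disjoint, non-empty, convex Borel sets. Its cells need not cover anything. Let $q(A)$ be the number of facets of the closure of $A$ if this is a $d$-dimensional polytope, and $q(A)=\infty$ otherwise. Define
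$$w_d(m)=\begin{cases}1,&d\le2,\\ \log^2(e+m),&d=3,\\ (1+m)^{(d-3)/(d+1)},&d\ge4,\end{cases}\qquad \chi_n(A)=\min\{q(A),\,w_d(n\lambda(A))\}.$$
For a packing $\pi$ in $Q$ with $k$ cells, set
$$D_n(\pi)=\sum_{A\in\pi}\left[\chi_n(A)+\log_+\frac1{k\max\{\lambda(A),1/n\}}\right]. \tag{2}$$
The first term measures the freedom of a cell's own boundary. The second vanishes for cells of volume at least $1/k$. Since $w_d$ is positive, non-decreasing and concave,
$$D_n(\pi)\le k\{w_d(n/k)+\log(en/k)\}\qquad\text{whenever }|\pi|\le k\le n. \tag{3}$$

**Theorem 2.** *Suppose that $P$ is supported on $Q$, with a density between $1/B$ and $B$. There is a constant $C=C(d,B)$ such that for all $n\ge1$ and $u>0$, with probability at least $1-e^{-u}$, every packing $\pi$ in $Q$ satisfies*
$$V_n(\pi)\le CK^2\,\frac{D_n(\pi)+u}{n}. \tag{4}$$
*On the same event, if $N(A)\ge m\ge1$ and $q(A)\le q\le\infty$ for every $A\in\pi$, then*
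$$V_n(\pi)\le CK^2\left(\frac{\min\{q,w_d(m)\}}{m}+\frac un\right). \tag{5}$$

For boxes or simplices in any dimension, and for arbitrary convex cells in the plane, (5) is of order $1/m$. This is the order obtained when the partition ignores the responses. In these cases unrestricted use of the responses costs only a constant factor.

Theorem 1 follows from an extension of Ranga Rao's theorem to $o(n)$ disjoint sets.

**Theorem 3.** *If $P$ has a density and $h$ is bounded and measurable, then with probability one*
$$\lim_{\alpha\downarrow0}\ \limsup_{n\to\infty}\ \sup_{|\pi|\le\alpha n}\ \sum_{A\in\pi}\left|\frac1n\sum_{i=1}^nh(X_i,Y_i)I_A(X_i)-E\,h(X,Y)I_A(X)\right|=0,$$
*where the supremum is over packings in $\mathbb R^d$.*

The range $o(n)$ cannot be enlarged, since $\alpha n$ cells of negligible volume can capture $\alpha n$ observations. The next result gives exact orders, with implied constants depending only on $d$.

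**Theorem 4.**

1. *Let $d\ge2$, and let $\mathcal N(\epsilon,k)$ be the $\epsilon$-covering number, for the distance $\lambda(U\triangle U')$, of the unions of at most $k$ disjoint convex subsets of $Q$. There is an $\epsilon_d>0$ such that for all $k\ge1$ and $0<\epsilon\le\epsilon_d$,*
$$\log\mathcal N(\epsilon,k)\asymp k\,\epsilon^{-(d-1)/2}.$$
2. *Let $X$ be uniform on $Q$ and let $Y$ be an independent random sign. For $1\le k\le n$, with the supremum over packings in $Q$,*
$$E\sup_{|\pi|\le k}V_n(\pi)\asymp\begin{cases}(k/n)\log(en/k),&d\le2,\\ (k/n)^{4/(d+1)},&d\ge4.\end{cases}$$
*For $d=3$ the order lies between $(k/n)\log(en/k)$ and $(k/n)\log^2(en/k)$.*

The lower bound for $d\ge4$ uses packings that do not fill $Q$. We do not determine whether partitions attain it, and we do not optimize the dependence of constants on $d$.

### 1.3 Outline

Section 2 counts packings and derives a deviation inequality from the count. Theorems 1 and 3 are proved in Section 3, Theorem 2 in Section 4, and Theorem 4 in Section 5. Section 6 treats empirically optimal piecewise polynomial fits and density estimates. Section 7 shows that convexity cannot be replaced by bounded algebraic complexity, and that the assumption of a density cannot be dropped.

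## 2 Preliminary Results

Below, $C$ and $c$ are positive constants whose values may change between occurrences. They depend only on $d$ and, where a density bound is assumed, on $B$. Expectations of suprema over uncountable families are outer expectations. If $E$ is an ellipsoid, $tE$ denotes its dilation by $t$ about its center.

### 2.1 Counting Packings

A convex set $A\subseteq Q$ has *level* $j\ge0$ if $2^{-j-1}<\lambda(A)\le2^{-j}$. Put $s_j=(2d)^{-d}2^{-j-1}$.

**Lemma 1.** *There are constants $\kappa,p,C_*$, and for each $j$ a finite family $\mathcal S_j$ of open ellipsoids in $Q$ of volume $s_j$, with the following properties.*

1. *Every convex set $A$ of level $j$ satisfies $S\subseteq A\subseteq\kappa S$ for some $S\in\mathcal S_j$.*
2. *If $S\in\mathcal S_j$ and $0<\theta\le1$, at most $C_*\theta^{-p}$ members $S'$ of $\mathcal S_j$ satisfy $\lambda(S\cap S')\ge\theta s_j$.*

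**Proof:** Consider the open ellipsoids in $Q$ of volume $2^ds_j$. Call two of them, $E$ and $F$, *close* if $\frac12E\subseteq F$ and $\frac12F\subseteq E$. By compactness there is a finite maximal family $\mathcal F$ in which no two distinct members are close. Let $\mathcal S_j=\{\frac12F:F\in\mathcal F\}$.

By John's theorem, a convex set $A$ of level $j$ contains an open ellipsoid $J$ such that $A$ lies in the closure of $dJ$. Shrinking $J$ by a factor between $1/(2d)$ and $1$ gives an ellipsoid $E$ of volume $2^ds_j$ with $E\subseteq A\subseteq3d^2E$. Some $F\in\mathcal F$ is close to $E$. Then $\frac12F\subseteq A\subseteq(1+6d^2)F$, which proves the first assertion.

For the second, apply an affine map taking $2S$ to the unit ball $U$. The image of $2S'$ is $y+MU$, where $M$ is symmetric, positive definite and of determinant one. This image lies in a slab whose width is twice the least eigenvalue of $M$. It also meets $U$ in volume at least $c\theta$. Hence every eigenvalue is at least $c_0\theta$ for a constant $c_0>0$, and consequently $\|M\|+\|y\|\le C\theta^{1-d}$.

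If two such pairs satisfy $\|y-y'\|+\|M-M'\|\le c_0\theta/2$, then for $x\in U$,
$$\left\|(M')^{-1}\left(y+\tfrac12Mx-y'\right)\right\|\le\tfrac12\|x\|+\frac{\|y-y'\|+\|M-M'\|}{c_0\theta}<1.$$
By symmetry the two ellipsoids are close. The pairs $(y,M)$ that occur are therefore $c_0\theta/2$-separated points in a ball of radius $C\theta^{1-d}$, in a normed space of dimension at most $d+d^2$. Comparing volumes gives the assertion with $p=d(d+d^2)$. □

For each convex $A\subseteq Q$ of positive volume, fix one $S$ as in the first assertion and call it the *core* of $A$. Write $v(S)=2^{-j}$ for $S\in\mathcal S_j$. A *frame* is a finite, possibly empty, family of pairwise disjoint members of $\bigcup_j\mathcal S_j$. The cores of the cells of a packing form a frame.

If a family covers $Q$ with average multiplicity $\mu$, volume alone forces some member to meet $\mu$ members. For our ellipsoids this improves by a power of $\mu$.

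**Lemma 2.** *Let $\mathcal R\subseteq\mathcal S_j$ and $\mu=|\mathcal R|s_j\ge2C_*$. Then some $S\in\mathcal R$ meets at least $c\mu^{1+1/p}$ members of $\mathcal R$.*

**Proof:** By the Cauchy–Schwarz inequality,
$$\sum_{S,S'\in\mathcal R}\lambda(S\cap S')=\int_Q\Big(\sum_{S\in\mathcal R}I_S\Big)^2d\lambda\ge\mu^2.$$
So some $S$ satisfies $\sum_{S'}\lambda(S\cap S')\ge\mu s_j$. Take $\theta=(2C_*/\mu)^{1/p}$. By Lemma 1, the terms of size at least $\theta s_j$ contribute at most $\mu s_j/2$. There must be at least $\mu/(2\theta)$ other non-zero terms. □

**Proposition 1.** *There is a constant $\beta\in(0,1)$ such that, for any numbers $z_j\in[0,1/2]$,*
$$\sum_{\text{frames }I}\ \prod_{j\ge0}z_j^{|I\cap\mathcal S_j|}\le\exp\Big(C\sum_{j\ge0}2^jz_j^\beta\Big). \tag{6}$$

**Proof:** For $\mathcal R\subseteq\mathcal S_j$ and $0<z\le1/2$, let $Z(\mathcal R)=\sum z^{|I|}$, the sum being over frames $I\subseteq\mathcal R$. It suffices to show that $\log Z(\mathcal S_j)\le C2^jz^\beta$, and then to multiply over $j$.

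Put $\eta=1/(2p)$. For a large constant $b\ge1$, define
$$\phi_M=\min\{2z,\ b(Ms_j)^{-1-\eta}\},\qquad\Phi_M=\phi_1+\dots+\phi_M.$$
We prove by induction on $M=|\mathcal R|$ that $Z(\mathcal R)\le e^{\Phi_M}$. The case $M=0$ is clear.

Choose $S\in\mathcal R$ that meets the largest number $\Delta$ of members of $\mathcal R$, counting itself. A frame either omits $S$, or contains $S$ and omits the other $\Delta-1$ of these members. As $\phi_M$ is non-increasing in $M$,
$$Z(\mathcal R)\le e^{\Phi_{M-1}}+ze^{\Phi_{M-\Delta}}\le e^{\Phi_M}\left(e^{-\phi_M}+ze^{-\Delta\phi_M}\right).$$
Since $\phi_M\le1$, we have $e^{-\phi_M}\le1-\phi_M/2$. It remains to check that $2ze^{-\Delta\phi_M}\le\phi_M$.

This is immediate if $\phi_M=2z$. Otherwise $\mu=Ms_j$ satisfies $\mu^{1+\eta}>b$, so Lemma 2 applies when $b$ is large. Then
$$2ze^{-\Delta\phi_M}\le e^{-c\mu^\eta}\le b\mu^{-1-\eta}=\phi_M,$$
provided also that $b\ge\sup_{\mu>0}\mu^{1+\eta}e^{-c\mu^\eta}$. This completes the induction. Finally,
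$$\Phi_M\le\frac1{s_j}\int_0^\infty\min\{2z,b\mu^{-1-\eta}\}\,d\mu=C2^jz^{\eta/(1+\eta)},$$
and we may take $\beta=\eta/(1+\eta)$. □

Fix from now on an integer $a\ge2/\beta$. Take $z_j=\frac12\min\{1,k2^{-j}\}^a$ in (6). Since $\sum_j2^j\min\{1,k2^{-j}\}^2\le4k$, there is a constant $C_0$ such that
$$\sum_{\text{frames }I}\ \prod_{S\in I}\tfrac12\min\{1,kv(S)\}^a\le e^{C_0k}\qquad\text{for every }k\ge1. \tag{7}$$
In particular, the cores of $k$ disjoint convex sets with volumes comparable to $1/k$ can be specified with a bounded number of bits per set, however thin the sets may be.

### 2.2 A Deviation Inequality for Packings

We use two classical results. A *bracket* $[A^-,A^+]$ consists of the sets lying between $A^-$ and $A^+$. Its size is $\lambda(A^+\setminus A^-)$. The first result follows from the Hausdorff-metric bound of Bronshtein (1976) by taking inner and outer parallel bodies; see Dudley (1999, Section 8.4).

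**Theorem B.** *Let $d'=\max\{d,2\}$ and $0<\delta\le1$. The convex subsets of the unit ball in $\mathbb R^d$ can be covered by at most $\exp(C\delta^{-(d'-1)/2})$ brackets of size at most $\delta$, with $A^-$ convex.*

By an affine change of variables, the same bound holds for the convex subsets of $\kappa S$ and brackets of size $\delta v(S)$. The second result is due to Talagrand (1996); for this form see Massart (2000).

**Theorem C.** *Let $\xi_1,\dots,\xi_n$ be i.i.d., and let $\mathcal F$ be a countable class of functions with $|f|\le1$ and $nEf^2(\xi_1)\le\sigma^2$. Put $W=\sup_{f\in\mathcal F}|\sum_i(f(\xi_i)-Ef(\xi_i))|$. For an absolute constant $C$ and all $x>0$,*
$$\mathbb P\{W>C(EW+\sigma\sqrt x+x)\}\le e^{-x}.$$

In the rest of this section $(X_i,Z_i)$ are i.i.d., $|Z_i|\le1$, and $X_i\in Q$ has a density bounded above by $B$. No lower bound on the density is needed. Define
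$$G(A)=\sum_{i=1}^n\big(Z_iI_A(X_i)-E\,Z_iI_A(X_i)\big).$$
We first consider a single cell with a known core. The argument is standard chaining.

**Lemma 3.** *Let $S\in\mathcal S_j$ and let $\ell\ge1$ be an integer. Let $\mathcal A$ be a countable family of compact convex sets with core $S$ and $\chi_n(A)\le\ell$. Then*
$$E\sup_{A\in\mathcal A}|G(A)|\le C\sqrt{nv(S)\ell}.$$

**Proof:** Put $m=nv(S)$. The left side is at most $2nP(\kappa S)\le Cm$, so we may assume that $m>\ell$.

Suppose that a subfamily is covered by $e^{H(\delta)}$ brackets of size $\delta v(S)$, where $H\ge1$ is non-increasing. Let $[A_l^-,A_l^+]$ be the bracket of $A$ at $\delta_l=2^{-l}$. Then
$$G(A)=G(A_0^-)+\sum_{l=1}^L\big(G(A_l^-)-G(A_{l-1}^-)\big)+G(A\setminus A_L^-).$$
The last term is bounded in absolute value by $N(A_L^+\setminus A_L^-)+nP(A_L^+\setminus A_L^-)$. Bernstein's inequality, applied to the finitely many possibilities for each term, gives
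$$E\sup|G(A)|\le Cm\delta_L+C\sum_{l=0}^L\Big(\sqrt{m\delta_lH(\delta_l)}+H(\delta_l)\Big). \tag{8}$$

Consider first the sets with $w_d(n\lambda(A))\le\ell$. If there are any, then $w_d(m)\le2\ell$ by concavity. Use Theorem B, and choose $\delta_L\asymp m^{-2/(d'+1)}$. Then $H(\delta_l)\le Cm\delta_l$ for $l\le L$, and (8) is at most
$$C\sqrt m\sum_{l=0}^L\delta_l^{(3-d')/4}\le C\sqrt{m\,w_d(m)}.$$

The remaining sets are polytopes with at most $\ell$ facets. Map $\kappa S$ to the unit ball. Round the unit normal and the offset of each facet to a $\delta$-net. Moving all the rounded hyperplanes inward, or outward, by $2\delta$ and intersecting with the ball gives a bracket. Every point of $A^+\setminus A^-$ lies within $4\delta$ of the boundary of the convex set $A^+$, so the bracket has size at most $C\delta$. We may therefore take $H(\delta)=C\ell\log(2/\delta)$. With $\delta_L\asymp\sqrt{\ell/m}$, (8) is at most $C\sqrt{m\ell}$. □

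Next we show that very small cells cannot collect many observations.

**Lemma 4.** *There is a constant $c_1\in(0,1]$ with the following property. Let $1\le k\le n$, $u>0$ and $\tau=c_1k/n^2$. With probability at least $1-e^{-u}$, every packing in $Q$ of at most $k$ cells with volumes in $(0,\tau]$ contains at most $C(k+u)$ observations.*

**Proof:** Call a frame $I$ *occupied* if $v(S)<2\tau$ for all $S\in I$, and each $S\in I$ can be assigned $a$ observations lying in $\kappa S$, no observation being used twice. A given frame is occupied with probability at most
$$\prod_{S\in I}\big(nB\lambda(\kappa S)\big)^a=\prod_{S\in I}\big(C_2nv(S)\big)^a$$
for a constant $C_2$.

Apply (6) with $z_j=e(C_2n2^{-j})^a$ when $2^{-j}<2\tau$, and $z_j=0$ otherwise. These numbers are at most $1/2$ if $c_1$ is small. As $a\beta\ge2$,
$$E\sum_{I\text{ occupied}}e^{|I|}\le\exp(Cn^2\tau)\le e^{Ck}.$$
By Markov's inequality, with probability at least $1-e^{-u}$ every occupied frame has at most $Ck+u$ members.

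The observations are almost surely distinct. Parallel hyperplanes therefore cut each cell $A$ into a remainder and $\lfloor N(A)/a\rfloor$ convex pieces of positive volume containing $a$ observations each. The cores of all these pieces form an occupied frame. Hence $\sum_AN(A)\le a(k+Ck+u)$. □

**Proposition 2.** *For each $u>0$, with probability at least $1-e^{-u}$,*
$$\Big|\sum_{A\in\pi}t_AG(A)\Big|\le C\Big[n\,(D_n(\pi)+u)\sum_{A\in\pi}t_A^2\lambda(A)\Big]^{1/2}+C(D_n(\pi)+u) \tag{9}$$
*for every packing $\pi$ in $Q$ and all coefficients $t_A\in[-1,1]$.*

**Proof:** We first reduce to a countable class. Call a compact $d$-dimensional polytope with rational vertices a *rational cell*. Almost surely no hyperplane contains more than $d$ observations. Fix such a sample and a packing $\pi$.

If $\chi_n(A)=w_d(n\lambda(A))$, replace $A$ by a non-empty compact convex subset that has the same observations and nearly the same volume. Otherwise $\chi_n(A)=q(A)$, and we shrink the closure of $A$ slightly toward an interior point. This loses at most $d\,q(A)$ observations. The resulting compact sets are disjoint. They can be enlarged slightly to disjoint rational cells in $Q$, without gaining observations and, in the second case, without gaining facets. Up to arbitrarily small errors, these changes do not increase the right side of (9), and they alter the left side by at most $dD_n(\pi)$. It thus suffices to treat rational cells.

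The left side of (9) is at most $2n$, and $D_n(\pi)\ge|\pi|$. So we need only consider packings with exactly $k\le n$ cells. Fix $k$.

A *labeled frame* is a frame $I$ together with positive integers $(\ell_S)_{S\in I}$. For a given labeled frame put
$$\Lambda=u+k+\sum_{S\in I}\Big(\ell_S+\log_+\frac1{kv(S)}\Big).$$
For $t\in\mathbb R^I$ define a seminorm and a norm by
$$W(t)=\sup\Big|\sum_{S\in I}t_SG(A_S)\Big|,\qquad\|t\|=\max\Big\{\max_{S\in I}|t_S|,\ \Big(\frac n\Lambda\sum_{S\in I}t_S^2v(S)\Big)^{1/2}\Big\}.$$
The supremum is over pairwise disjoint rational cells $A_S$ with core $S$ and $\chi_n(A_S)\le\ell_S$. It is zero if there are none.

Let $\|t\|\le1$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$EW(t)\le C\sum_{S\in I}|t_S|\sqrt{nv(S)\ell_S}\le C\Lambda.$$
Because the cells are disjoint, each variable $Z_i\sum_St_SI_{A_S}(X_i)$ is bounded by one and has second moment at most $B\Lambda/n$. Put $C_1=\max\{a,C_0+3\}$. By Theorem C, $W(t)\le C\Lambda$ except with probability $e^{-C_1\Lambda}$.

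The unit ball of $\|\cdot\|$ has a $1/2$-net with at most $5^{|I|}$ points. The supremum of a seminorm over the ball is at most twice its maximum over the net. Therefore, except with probability $5^{|I|}e^{-C_1\Lambda}$,
$$W(t)\le C\Lambda\|t\|\qquad\text{for all }t\in\mathbb R^I. \tag{10}$$
By (7), the sum of these probabilities over all labeled frames is
$$e^{-C_1(u+k)}\sum_I\prod_{S\in I}\frac5{e^{C_1}-1}\min\{1,kv(S)\}^{C_1}\le e^{-C_1(u+k)+C_0k}\le e^{-u-2k}.$$

Suppose that (10) holds for all labeled frames, and that the conclusion of Lemma 4 holds with $u+2k$ in place of $u$. Let $\pi$ consist of $k$ rational cells. Those of volume at most $\tau$ contribute at most $C(k+u)+knB\tau\le C(k+u)$ to the left side of (9).

The cores of the other cells, with labels $\lceil\chi_n(A)\rceil$, form a labeled frame. It satisfies $\Lambda\le C(D_n(\pi)+u)$. Indeed $v(S)\ge\lambda(A)$, and when $\tau<\lambda(A)<1/n$ we have
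$$\log_+\frac1{kv(S)}\le2\log\frac nk+\log\frac1{c_1}.$$
Since also $v(S)\le2\lambda(A)$, (10) gives (9). The total exceptional probability is at most $\sum_{k\ge1}2e^{-u-2k}\le e^{-u}$. □

## 3 Proof of Theorems 1 and 3

**Proof of Theorem 3:** Assume that $|h|\le1$. Let $f$ be the density of $P$, and for an integer $R\ge1$ put
$$\Omega_R=\{x\in[-R,R]^d:f(x)\le R\}.$$
If $X_i\in\Omega_R$, set $Z_i=h(X_i,Y_i)$. Otherwise set $Z_i=0$ and replace $X_i$ by an independent uniform point of $[-R,R]^d$. The modified covariates have a bounded density on this cube. After rescaling, Proposition 2 applies to the intersections of the cells with the cube.

Take $t_A$ to be the sign of $G(A)$, and $u=2\log n$. Write $\rho(\alpha)=\alpha\{w_d(1/\alpha)+\log(e/\alpha)\}$. By (3), the Borel–Cantelli lemma and the strong law of large numbers, the limit superior in the theorem is almost surely at most
$$C_R\big(\sqrt{\rho(\alpha)}+\rho(\alpha)\big)+2P(\Omega_R^c)$$
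for all $R$ and all $\alpha\in(0,1]$, where $C_R$ depends only on $d$ and $R$. Let $\alpha\downarrow0$, and then $R\to\infty$. □

**Proof of Theorem 1:** We work on the event where Theorem 3 holds for both $h=1$ and $h(x,y)=y$. Put
$$G_1(A)=N(A)-nP(A),\qquad G_Y(A)=N(A)\hat r_A-nP(A)r_A.$$
For every cell, including those with no observations,
$$nP(A)(\hat r_A-r_A)=G_Y(A)-\hat r_AG_1(A). \tag{11}$$
At most $n/M$ cells contain more than $M$ observations. As $|\hat r_A-r_A|\le2K$,
$$V_n(\psi_n)\le4K^2P\{x:N(\psi_n[x])\le M\}+\frac{2K}n\sup_{|\pi|\le n/M}\sum_{A\in\pi}\big(|G_Y(A)|+K|G_1(A)|\big).$$
Under (i), letting $n\to\infty$ and then $M\to\infty$ gives $V_n(\psi_n)\to0$. The first assertion now follows from (1).

The necessity of (ii) also follows from (1). If $Y$ takes finitely many values, then on cells with at most $M$ observations $\hat r_n$ takes values in a fixed finite set $F_M$. For every $\gamma>0$,
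$$P\{x:N(\psi_n[x])\le M\}\le P\{x:\operatorname{dist}(r(x),F_M)\le\gamma\}+\gamma^{-2}\int|\hat r_n-r|^2dP.$$
When $r(X)$ has no atoms, the first term on the right tends to zero with $\gamma$. This proves the second assertion.

Suppose next that (a) holds, and fix $M$ and a compact set $F$. The cells that meet $F$ and contain at most $M$ observations number $o(n)$, so their total empirical mass tends to zero. By Theorem 3 their total $P$-mass does too. Thus
$$\limsup_nP\{x:N(\psi_n[x])\le M\}\le P(F^c),$$
and (i) follows.

Finally, (c) implies (ii). Let $g$ be a bounded, uniformly continuous function that is close to $r$ in $L_2(P)$, and let $S$ be as in (c). Define a step function equal to $g(x_A)$, for some $x_A\in A\cap S$, on each cell $A$ that meets $S$, and equal to zero elsewhere. At each $x\in S$ with $\operatorname{diam}(\psi_n[x]\cap S)\le\gamma$, it differs from $g$ by at most the modulus of continuity of $g$ at $\gamma$. By (c), $S$ can be chosen so that the other points have mass at most $\delta+o(1)$. Since $\bar r_n$ is the best $L_2(P)$ approximation to $r$ that is constant on the cells, (ii) follows. □

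## 4 Proof of Theorem 2

By rescaling we may assume that $K=1$. Apply Proposition 2 with $Z_i=Y_i$ and with $Z_i=1$, each time with $u+1$ in place of $u$. Both conclusions hold with probability at least $1-e^{-u}$. The added $1$ is absorbed because $D_n(\pi)\ge1$.

Let $t_A=\hat r_A-r_A$, so that $|t_A|\le2$ and $\sum_At_A^2\lambda(A)\le BV_n(\pi)$. By (11) and (9),
$$nV_n(\pi)=\sum_At_AG_Y(A)-\sum_At_A\hat r_AG_1(A)\le C\sqrt{nV_n(\pi)(D_n(\pi)+u)}+C(D_n(\pi)+u).$$
Solving for $nV_n(\pi)$ gives (4).

To prove (5), put $\theta=\min\{q,w_d(m)\}$. There are at most $n/m$ cells. Concavity gives $\chi_n(A)\le\theta(1+n\lambda(A)/m)$, and hence
$$\sum_{A\in\pi}\chi_n(A)\le2\theta n/m.$$
Let $\pi_1$ consist of the cells with $\lambda(A)\ge m/(2Bn)$, let $\pi_2$ consist of the others, and put $k_i=|\pi_i|$. An empty $\pi_i$ may be ignored.

The logarithmic terms in $D_n(\pi_1)$ total at most
$$k_1\log\frac{2Bn}{k_1m}\le\frac{2Bn}m.$$
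So (4) gives $V_n(\pi_1)\le C(\theta/m+u/n)$.

The logarithmic terms in $D_n(\pi_2)$ total at most $k_2\log(n/k_2)\le k_2\log m+n/m$. Each $A\in\pi_2$ satisfies $G_1(A)\ge m/2$ and $n\lambda(A)\le m$. Applying (9) with $Z_i=1$ and $t_A=1$, and solving for $k_2m$, we find that
$$k_2m\le C(D_n(\pi_2)+u)\le C(\theta n/m+k_2\log m+u).$$
If $m$ exceeds a constant $m_0$, the term $Ck_2\log m$ can be absorbed on the left. Then
$$V_n(\pi_2)\le4\sum_{A\in\pi_2}P(A)\le\frac{2k_2m}n\le C\Big(\frac\theta m+\frac un\Big).$$
If $m\le m_0$, then (5) follows from $V_n(\pi)\le4$. □

## 5 Entropy and Worst-case Error

**Lemma 5.** *For $k\ge1$ and $0<\epsilon\le1$ there is a list of at most $\exp(Ck\epsilon^{-(d'-1)/2})$ packings, each with at most $k$ cells, having the following property. Every packing in $Q$ with at most $k$ cells can be turned into a member of the list by deleting and shrinking cells, with a total loss of volume at most $\epsilon$.*

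**Proof:** Delete the cells of volume less than $\epsilon/(2k)$. The cores of the others form a frame whose term in (7) is at least $2^{-k}(\epsilon/2)^{ak}$. There are therefore at most $\exp(Ck\log(2/\epsilon))$ possible frames.

Given the frame, replace the cell with core $S$ by the lower set of its bracket from Theorem B, using brackets of size $\epsilon v(S)/4$. This allows at most $\exp(Ck\epsilon^{-(d'-1)/2})$ outcomes. Since $\sum_Sv(S)\le2$, the further loss of volume is at most $\epsilon/2$. □

**Proof of Theorem 4:** The upper bound in part 1 is Lemma 5. The upper bounds in part 2 follow from (3) and (4) by integrating over $u$.

For the lower bounds we repeat a classical construction for one convex set (see Dudley (1999)). Let $d\ge2$. For each integer $T\ge1$, a ball has $T$ disjoint caps, each of relative volume $cT^{-(d+1)/(d-1)}$, that together occupy at most half of it. Removing any of these caps leaves a convex set. Divide $Q$ into $k$ congruent slabs, and inscribe an affine image of this configuration in each. There are then $kT$ caps, each of volume
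$$\nu=cT^{-(d+1)/(d-1)}/k.$$

If $T\ge8$, the Varshamov–Gilbert bound gives $2^{kT/8}$ selections of caps, any two of which differ in at least $kT/8$ places. The corresponding unions of $k$ convex sets are at mutual distance at least $cT^{-2/(d-1)}$. Choosing $T$ to be a small multiple of $\epsilon^{-(d-1)/2}$ proves part 1.

For part 2 put $m=n/k$ and $T=\lceil m^{(d-1)/(d+1)}\rceil$, so that $n\nu\asymp1$. Each cap contains exactly one observation with probability at least $c$. Fix a slab, let $N$ be the number of observations in it, and put
$$R=\sum_{\text{caps in the slab}}\Big|\sum_{X_i\in\text{cap}}Y_i\Big|.$$
Then $ER\ge cT$ and $EN^2\le2m^2$.

Let $A^+$ be the inscribed ellipsoid with the caps of negative sum removed, and let $A^-$ be the ellipsoid with the caps of positive sum removed. Their response sums differ by $R$, so one of them satisfies $|\hat r_A|\ge R/(2N)$, where $0/0=0$. By the Cauchy–Schwarz inequality,
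$$E(R/N)^2\ge\frac{(ER)^2}{EN^2}\ge cm^{-4/(d+1)}.$$
Both sets have volume at least $c/k$, and $r=0$. Summing over the slabs gives $E\sup V_n\ge cm^{-4/(d+1)}$.

Finally, in any dimension, the first coordinates of the observations determine $n$ half-open slabs containing one observation each. On these $\hat r_A^2=1$. Form $k$ groups of $\lfloor m\rfloor$ consecutive slabs, and keep the widest in each group. The largest of $l$ specified uniform spacings has mean $(1+\frac12+\dots+\frac1l)/(n+1)$. Hence $E\sup V_n\ge c(k/n)\log(em)$. □

## 6 Empirically Optimal Fits and Density Estimates

Let $\mathcal G$ consist of the polynomials of at most some fixed degree, truncated at $\pm K$. Let $\mathcal F_k$ consist of the functions that agree with a member of $\mathcal G$ on each cell of some convex partition with at most $k$ cells. Write
$$J(f)=E(f(X)-Y)^2,\qquad J_n(f)=\frac1n\sum_{i=1}^n(f(X_i)-Y_i)^2.$$

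**Theorem 5.** *If $P$ has a density and $k_n=o(n)$, then $\sup_{f\in\mathcal F_{k_n}}|J_n(f)-J(f)|\to0$ with probability one. If also $k_n\to\infty$, and $\hat f_n$ minimizes $J_n$ over $\mathcal F_{k_n}$ to within $o(1)$, then $\int|\hat f_n-r|^2dP\to0$ with probability one.*

**Proof:** Fix $\epsilon>0$. Apply Lemma 5 in a large cube, and use the absolute continuity of $P$. We obtain non-random lists of $e^{O(k_n)}$ packings, such that every convex partition with at most $k_n$ cells can be shrunk to a listed packing whose uncovered set $U$ has $P(U)\le\epsilon$. By Theorem 3, almost surely $\hat P_n(U)\le2\epsilon$ for all these sets when $n$ is large. Setting $f$ equal to zero on $U$ then changes each of $J(f)$ and $J_n(f)$ by at most $8K^2\epsilon$.

The listed packings, each completed by its uncovered set, form partition families that satisfy (a) and (b). For such families Nobel (1996, equation (14) and Section 4) proved that $J_n-J\to0$ almost surely, uniformly over the functions that are piecewise in $\mathcal G$. Letting $\epsilon\to0$ proves the first assertion.

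Step functions on finite rectangular partitions are dense in $L_2(P)$, so $\inf_{\mathcal F_{k_n}}J\to J(r)$ when $k_n\to\infty$. The second assertion follows from $J(f)-J(r)=\int|f-r|^2dP$. □

**Remark:** A ReLU network is affine on each of its convex activation regions, and truncation at $\pm K$ cannot increase $J_n$. Hence networks with at most $k_n=o(n)$ regions cannot asymptotically fit the sample below the noise level $J(r)$, whatever their number of parameters.

In density estimation the existence of a density is part of the problem. The complexity condition of Lugosi and Nobel (1996) can then be deleted for convex cells with no added assumption on the distribution.

**Theorem 6.** *Let $P$ have density $f$. Let the rules $\psi_n$ have convex cells and satisfy* (a), *and suppose that $P\{x:\operatorname{diam}\psi_n[x]>\gamma\}\to0$ almost surely for every $\gamma>0$. Put $f_n(x)=\hat P_n(\psi_n[x])/\lambda(\psi_n[x])$, with $f_n=0$ on cells of zero or infinite volume. Then $\int|f_n-f|\,d\lambda\to0$ with probability one.*

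**Proof:** Define $\bar f_n$ in the same way with $P$ in place of $\hat P_n$. Theorem 3, applied to the cells that meet a large compact set, shows that
$$\int|f_n-\bar f_n|\,d\lambda\le\sum_{A\in\psi_n}|\hat P_n(A)-P(A)|\to0.$$
Since $\int\bar f_n\le1$, we have $\int|f-\bar f_n|\le2\int(f-\bar f_n)_+$. The cells of diameter greater than $\gamma$ contribute at most their $P$-mass to the last integral. The contribution of the others is uniformly small when $\gamma$ is small, as one sees by approximating $f$ in $L_1$ by a continuous function of compact support. □

## 7 Curved Cells and Singular Distributions

Convex sets have infinite VC dimension when $d\ge2$. One might therefore expect Theorem 3 to hold also for simple classes of finite VC dimension. It does not.

**Theorem 7.** *Let $\mathcal C$ be the class of subsets of $\mathbb R^4$ defined by eight polynomial inequalities of degree at most two. Let $X$ be uniform on $[0,1]^4$, and let $Y$ be an independent random sign. There is a $c>0$ such that for every $\alpha>0$,*
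$$\liminf_{n\to\infty}E\sup_\pi\frac1n\sum_{A\in\pi}\sum_{i=1}^nY_iI_A(X_i)\ge c,$$
*where $\pi$ ranges over families of at most $\alpha n$ pairwise disjoint members of $\mathcal C$.*

**Proof:** We construct disjoint curved tubes, each of which passes through $L$ switches that can be set freely.

*The switches.* Let $\mathcal O=\mathbb Z[\sqrt2]$, and let $\gamma'$ be the conjugate of $\gamma\in\mathcal O$. Then $|\gamma\gamma'|\ge1$ for $\gamma\ne0$. Let $\rho\ge10^4$ be a fixed power of $3+2\sqrt2$, so that $\rho'=\rho^{-1}\in\mathcal O$. Put $\epsilon=1/20$.

Call $\gamma=i+l\sqrt2$ even if $i$ is even. There is a switch $(j,\gamma)$ for each $1\le j\le L$ and each even $\gamma$. Let $\sigma_j$ be the permutation of $\mathcal O$ that exchanges $\gamma$ and $\gamma+1$ when this switch is on, and fixes both when it is off.

Starting from any $x_0\in\mathcal O$, define $\gamma_j=\rho^jx_{j-1}$ and $x_j=\rho^{-j}\sigma_j(\gamma_j)$. Each map $x_0\mapsto\gamma_j$ is a bijection of $\mathcal O$. For some $e_j\in\{0,\pm1\}$ we have $x_j-x_{j-1}=e_j\rho^{-j}$ and $x_j'-x_{j-1}'=e_j\rho^j$. Summing geometric series,
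$$|\rho^jx_L-\sigma_j(\gamma_j)|\le2/\rho,\qquad|\rho^{-j}x_0'-\gamma_j'|\le2/\rho. \tag{12}$$

*The tubes.* Let $\Gamma=\{(z,w):\rho^{1/2}<z<\rho^{L+1/2},\ 0<zw<1\}$, which has area $L\log\rho$. The tube of $x_0$ is
$$\{(z,w,x,y):(z,w)\in\Gamma,\ z|x-x_L|<\epsilon,\ |y-x_0'|<\epsilon z\}\in\mathcal C.$$
Suppose that the tubes of two distinct starting points meet at $z=\rho^js$, where $1\le j\le L$ and $\rho^{-1/2}\le s\le\rho^{1/2}$. Let $\mu$ be the difference of their values of $\gamma_j$, and $\nu$ the difference of their values of $\sigma_j(\gamma_j)$. Both are non-zero, and $\nu-\mu=\nu'-\mu'\in[-2,2]$.

By (12) and the inequality $4/\rho\le\epsilon\min\{s,1/s\}$, we have $|\nu|<3\epsilon/s$ and $|\mu'|<3\epsilon s$. If $s\ge1$, then $|\nu\nu'|<9\epsilon^2+6\epsilon<1$. If $s\le1$, the same bound holds for $|\mu\mu'|$. Both cases are impossible, so the tubes are disjoint.

*The test regions.* Associate with the switch $(j,\gamma)$ the region
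$$\{(z,w,x,y):(z,w)\in\Gamma,\ \rho^j<z<2\rho^j,\ |\rho^jx-\gamma|<\epsilon/4,\ |\rho^{-j}y-\gamma'|<\epsilon/4\}.$$
These regions are disjoint, again because non-zero elements of $\mathcal O$ satisfy $|\gamma\gamma'|\ge1$. Each has volume $(\epsilon/2)^2\log2$.

If the switch is off, (12) shows that its region lies in the tube with $\gamma_j=\gamma$. Conversely, if a tube meets the region, then $|\sigma_j(\gamma_j)-\gamma|<2\epsilon$ and $|\gamma_j'-\gamma'|<3\epsilon$. Since $|\gamma_j-\gamma|<1+2\epsilon$ and $3\epsilon(1+2\epsilon)<1$, this forces $\gamma_j=\gamma$, and then the switch must be off. Thus each test region is covered when its switch is off, and missed when it is on.

*Counting.* Fix $L$, and restrict $(x,y)$ to $[0,W]^2$ with $W\to\infty$. In these coordinates a tube stays within some distance $b_L$ of $(x_0,x_0')$, whatever the switches. Keep the tubes with $(x_0,x_0')\in[b_L,W-b_L]^2$, and the test regions that lie over $[2b_L,W-2b_L]^2$. Any tube meeting a retained region is retained.

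The lattice $\{(\gamma,\gamma')\}$ has covolume $2\sqrt2$. So there are asymptotically $W^2/(2\sqrt2)$ tubes and $LW^2/(4\sqrt2)$ test regions. The latter fill a fraction of $\Gamma\times[0,W]^2$ whose limit is positive and independent of $L$.

By Vitali's covering theorem, finitely many disjoint homothetic copies $\Gamma_i\subset[0,1]^2$ of $\Gamma$ cover at least half of $[0,1]^2$. Map a copy of the construction affinely from $\Gamma\times[0,W_i]^2$ onto $\Gamma_i\times[0,1]^2$, choosing $W_i$ so that the test regions acquire volume $1/n$. For large $n$ there are between $cn$ and $n$ test regions in all, with $c$ independent of $L$, and at most $3n/L$ tubes.

Turn a switch off exactly when its region is retained and contains a single observation, whose response is $+1$. Given the covariates, the responses of observations that are not alone in a test region are independent of the switches. The expected response sum over the tubes is therefore half the expected number of regions containing one observation. This is at least $cn$. Taking $L\ge3/\alpha$ completes the proof. □

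The last assertion of Theorem 1 can fail without a density, even for a smooth distribution on a surface.

**Example:** Let $U=(U_1,U_2)$ be uniform on $[0,1]^2$, and put $X=(U_1,U_2,U_1^2,U_1U_2,U_2^2)\in\mathbb R^5$. Let $Y$ be independent of $X$ and uniform on $\{0,1\}$.

Fix an integer $M$ and $J=\lceil e^M\rceil$ distinct directions in the plane. Divide the square into $M^2$ equal subsquares. In each direction, cut every subsquare into $\lceil n/(2M^3)\rceil$ parallel strips of equal area. Call a strip *clean* if it contains no observation with response $1$. This has probability tending to $e^{-M}$, so the expected number of clean strips is eventually at most $n/M$.

The $J$ strips through a fixed interior point of a subsquare overlap pairwise in area $O(n^{-2})$. By inclusion and exclusion, the probability that one of them is clean tends to $1-(1-e^{-M})^J\ge1-1/e$.

Within a subsquare, a strip is defined by one quadratic inequality, and hence by a halfspace in $\mathbb R^5$. Split $\mathbb R^5$ according to the subsquares, and then cut off the clean strips one after another. Skip the second step if there are more than $n/\sqrt M$ clean strips, which eventually has probability at most $M^{-1/2}$. The cells are convex, and $\hat r_n=0$ on those that were cut off, whereas $r=1/2$. If $M=M_n\to\infty$ slowly enough, then (a) and (c) hold, but
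$$\liminf_{n\to\infty}E\int|\hat r_n-r|^2dP\ge\tfrac14(1-1/e).$$
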